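\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pl}[1]{\|#1\|_{\mathrm{PL}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}

\title{\bfseries Mixed-integer Lagrange multipliers:\\ sharp bounds on the radius of criticality}
\author{Claude}
\date{Autonomous unpublished manuscript}

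\begin{document}
\maketitle

\begin{abstract}
Lagrangian optimality conditions with partial localization certify a point of a mixed-integer program only within an unspecified radius.
We determine how much constraint violation a given radius costs.
The problems considered are bounded and feasible, with $p$ integer variables that enter the objective linearly and do not enter the dualized constraints, which are scaled to be $1$-Lipschitz.
For affine data, exact criticality with radius $\Delta$ is attainable with any violation above $(2^p-1)\Delta$, and an example shows that no smaller factor is possible.
Near a local minimizer of a smooth problem with a polyhedral constraint set, the sharp factor for criticality up to $o(\Delta)$ is $1/\sin(\pi/2^p)$, provided that each optimal integer assignment has a multiplier of its own.
Without this proviso no finite factor exists.
Finally, deciding whether a mixed-integer linear program has a KKT-critical point is $\Sigma_2^{\mathrm P}$-complete, already with one dualized constraint.

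\medskip\noindent
\textbf{Keywords} Mixed-integer nonlinear programming, Necessary optimality conditions, Partial localization, Plank theorems, Polynomial hierarchy.

\noindent
\textbf{AMS MSC} 90C11, 90C46, 90C60, 52A40.
\end{abstract}

\tableofcontents

\section{Introduction}

In continuous optimization, a single Lagrange multiplier accounts for all first-order variations around a regular minimizer.
With integer variables, several continuous problems compete at the same point, and each may ask for a different multiplier.
De~Marchi \cite{demarchi2024} nevertheless develops a Lagrangian theory for mixed-integer nonlinear programming (MINLP) with one multiplier only.
It rests on the \emph{partial localization} of \cite{demarchi2023}: a point is critical if the linearized Lagrangian cannot be decreased by moving the real variables within a radius $\Delta$ and the integer variables freely.
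The necessary condition in \cite[Theorem~2.8]{demarchi2024} provides sequences along which this criticality measure and the constraint violation both vanish, for \emph{some} radii $\Delta_k>0$.
Since the radius decides how many competitors are examined, it also decides how much such a certificate says.
Our aim is to find out how large it can be.

Earlier work explains why some loss is to be expected, but to our knowledge does not quantify it.
Minimizers of problems with complementarity constraints need not be strongly stationary \cite{scheel2000}, and asymptotic stationarity conditions for nonconvex sets \cite{mehlitz2020} come without a radius; see \cite{birgin2026} for recent algorithmic aspects.
Exact mixed-integer certificates exist if one admits many multipliers \cite{jahn2018}, up to $2^p$ points and multipliers for convex problems with $p$ integer variables \cite{baes2016}, or a nonsmooth augmenting term \cite{feizollahi2017}.
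Here we keep one point, one multiplier and the ordinary Lagrangian, and pay with constraint violation instead.

The problem template is that of \cite{demarchi2024},
\begin{equation}\tag{P}\label{eq:P}
	\text{minimize } f(x)\quad\text{over } x=(u,z)\in\XX\quad\text{subject to } c(x)\in\CC ,
\end{equation}
where $\XX:=\overline{\XX}\cap(\R^n\times\Z^p)$ for a polyhedron $\overline{\XX}$, $p\ge1$, and $\CC\subseteq\R^m$ is closed and convex.
Given a norm on $\R^n$, the symbol $\pl{x}$ stands for the norm of the real part $u$ of $x$.

\begin{assumption}\label{ass:P}
The data of \eqref{eq:P} satisfy the following:
\begin{enumerate}[label=(\alph*)]
	\item $\overline{\XX}$ is bounded and \eqref{eq:P} is feasible;
	\item $f$ and $c$ are continuously differentiable, $f(u,z)=f_1(u)+\ip{f_2}{z}$, and $c$ depends on $u$ only;
	\item $\|c(x)-c(w)\|\le\pl{x-w}$ for all $x,w\in\XX$.
\end{enumerate}
\end{assumption}

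The form of $f$ in (b) is the one adopted in \cite{demarchi2023}.
The requirement on $c$ in (b) cannot be omitted; see Remark~\ref{rem:integerc}.
It can always be met by introducing real copies of the integer variables, although this changes the neighborhoods.
Given (a) and (b), condition (c) only fixes the scale of $c$.

\subsection{Question, Outline and Contribution}

How much infeasibility must be accepted in exchange for criticality with radius $\Delta$?
We give worst-case answers that depend on the number $p$ of integer variables alone.
They do not involve the range of these variables, the dimensions $n$ and $m$, or the size of the objective.
Under Assumption~\ref{ass:P}, our results are the following.
\begin{itemize}
	\item For affine $f$ and $c$, any violation above $(2^p-1)\Delta$ suffices for exact criticality, and any violation below it may not; see Section~\ref{sec:global}.
	The existence result also covers convex MINLP, with minimization of the Lagrangian in place of criticality.
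	\item Let $\CC$ be polyhedral and consider a local minimizer at which each optimal integer assignment has a multiplier.
	As $\Delta\to0$, the sharp ratio of violation to radius for criticality up to $o(\Delta)$ is $1/\sin(\pi/2^p)$.
	Without these multipliers the ratio can be unbounded; see Section~\ref{sec:local}.
	\item For rational affine data, binary variables and equality constraints, existence of a KKT-critical point is $\Sigma_2^{\mathrm P}$-complete.
	With a prescribed radius, hardness persists for ratios up to $2^{\alpha p}$, for any fixed $\alpha<1$; see Section~\ref{sec:complexity}.
\end{itemize}

The closest precedents for the two constants come from discrete geometry.
Suppose that the integer variables are binary and that, for each assignment, the optimal value is an affine function of the right-hand side on all of $\R^m$.
Then the assignments are optimal on $2^p$ convex cells, and one seeks a large ball in one of them.
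In this special case our existence results follow from the extension of Bang's plank theorem \cite{bang1951} by Kadets \cite{kadets2005} and from its spherical version by Bezdek and Schneider \cite{bezdek2010}; see also \cite{akopyan2012}.
In general the cells are not convex, they need not cover any ball, the multiplier varies within a cell, and there can be far more than $2^p$ cells.
We therefore use a different argument, which minimizes the objective over suitably constrained mixtures of points.
It is combined with the parity argument familiar from \cite{doignon1973,lubin2022}.
The extremal examples adapt the folding constructions of \cite{yarotsky2017,beach2022} and \cite{bental2001}.

\subsection{Notation and Preliminaries}

The norm on $\R^m$ is Euclidean, and $\dist_\CC$, $\proj_\CC$ and $\NN_\CC$ denote the distance to, projection onto and normal cone of $\CC$.
The function $\frac12\dist_\CC^2$ is differentiable, with gradient $v-\proj_\CC(v)\in\NN_\CC(\proj_\CC(v))$ at $v$.
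A \textsc{branch} of \eqref{eq:P} is the problem, or the subset of $\XX$, obtained by fixing $z$.
Throughout we write
\[
	N:=2^p,\qquad \varrho:=\sin(\pi/N).
\]
The \textsc{support function} of a nonempty compact convex set $Y$ is $h(t):=\max_{y\in Y}\ip{y}{t}$.
Every such set is a Hausdorff limit of strictly convex bodies, whose support functions are differentiable at each $t\neq0$, the gradient being the maximizer \cite{schneider2014}.
We also need Ptolemy's inequality: for all $A,a,a'\in\R^m$,
\begin{equation}\label{eq:ptolemy}
	\|A+a'\|\,\|a\|\le\|A\|\,\|a-a'\|+\|A+a\|\,\|a'\| .
\end{equation}

\section{Optimality Concepts}

A feasible point $\bar x$ is a \textsc{local minimizer} if, for some $\Delta>0$, no feasible $x$ with $\pl{x-\bar x}\le\Delta$ has a smaller objective value.
The Lagrangian is $\LL(x,y):=f(x)+\ip{y}{c(x)}$.
The optimality conditions of \cite[Section~2]{demarchi2024} can be expressed through two residuals.

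\begin{definition}
For $x\in\XX$, $y\in\R^m$ and $\Delta>0$, the \textsc{criticality measure} and the \textsc{violation} are
\begin{align*}
	\Psi(x,y,\Delta)&:=\max\{\ip{\nabla_x\LL(x,y)}{x-w}\mid w\in\XX,\ \pl{w-x}\le\Delta\},\\
	\VV(x,y)&:=\inf\{\|c(x)-s\|\mid s\in\CC,\ y\in\NN_\CC(s)\}.
\end{align*}
The point $x$ is \textsc{KKT-critical} if $\Psi(x,y,\Delta)=\VV(x,y)=0$ for some $y$ and $\Delta>0$.
\end{definition}

The measure $\Psi$ is nonnegative and nondecreasing in $\Delta$.
For equality constraints, $\CC=\{0\}$, the violation is simply $\|c(x)\|$.
The asymptotic condition of \cite{demarchi2024} asks for sequences with $x^k\to\bar x$, $\Psi(x^k,y^k,\Delta_k)\to0$ and $\VV(x^k,y^k)\to0$.

\begin{remark}
Some link between $\Psi$ and $\Delta$ is needed for this condition to be informative.
Let $x=(u,z)$ be any feasible point whose $z$ is optimal for the given $u$.
Compactness of $\XX$ gives $\Psi(x,0,\Delta)\to0$ as $\Delta\to0$, however poor $u$ is.
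We therefore ask for $\Psi=0$, or for $\Psi=o(\Delta)$ when the data are nonlinear.
\end{remark}

\begin{remark}\label{rem:integerc}
The setting of \cite{demarchi2024} lets $c$ depend on $z$, but then even the asymptotic condition can fail.
Consider minimizing $-z$ over $z\in\{0,1\}$ subject to $c(z):=z\in(-\infty,\frac12]$.
If $\VV<\frac12$, then $z=0$ and $y=0$, so that $\Psi=1$ for every radius.
\end{remark}

All our lower bounds for affine data use one observation.
If $f$ and $c$ are affine and $w^+,w^-\in\XX$ satisfy $\pl{w^\pm-x}\le\Delta$ and $c(w^+)+c(w^-)=2c(x)$, then averaging eliminates the multiplier:
\begin{equation}\label{eq:twopoint}
	\Psi(x,y,\Delta)\ge f(x)-\tfrac12\bigl[f(w^+)+f(w^-)\bigr]\qquad\text{for all } y\in\R^m .
\end{equation}

\section{Certificates with Prescribed Radius}\label{sec:global}

The usual proof of an asymptotic optimality condition minimizes a penalty function over single points, which gives no control on the radius.
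We minimize it over weighted families of points, each with its own shift of the constraints.
The shifts are restricted in such a way that a heavy member of the family has a small shift and can be split widely.

\subsection{Splitting and Merging}

Fix $R>0$.
A \textsc{particle} is a pair $(\omega,t)$ of a mass $\omega\ge0$ and a shift $t\in\R^m$.
A finite family of particles is \textsc{admissible} if its masses sum to one and every subfamily $S$ satisfies
\begin{equation}\label{eq:admissible}
	\Bigl\|\sum_{i\in S}\omega_it_i\Bigr\|\le R\,q\Bigl(\sum_{i\in S}\omega_i\Bigr),
	\qquad\text{where } q(\tau):=\tau(1-\tau).
\end{equation}
In particular, $\|t_i\|\le R(1-\omega_i)$ whenever $\omega_i>0$.
For $m=1$, condition \eqref{eq:admissible} is classical majorization by the uniform distribution on $[-R,R]$.
Particles of mass zero can be added or removed at will.

\begin{lemma}\label{lem:split}
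Let $\alpha,\beta>0$ and $\omega:=\alpha+\beta$.
The following operations preserve admissibility:
\begin{enumerate}[label=(\roman*)]
	\item merging $(\alpha,t)$ and $(\beta,t')$ into $(\omega,(\alpha t+\beta t')/\omega)$;
	\item splitting $(\omega,t)$ into $(\alpha,t+\beta d/\omega)$ and $(\beta,t-\alpha d/\omega)$, for any $d$ with $\|d\|\le R\omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
After merging, each inequality in \eqref{eq:admissible} is one that held before.
The same is true after splitting, unless $S$ contains exactly one of the new particles.
By symmetry, let this be the first one.
Denote by $\tau$ and $A$ the sums of $\omega_i$ and $\omega_it_i$ over the other members of $S$.
Then
\begin{align*}
	\Bigl\|A+\alpha t+\frac{\alpha\beta}{\omega}d\Bigr\|
	&=\Bigl\|\frac\beta\omega A+\frac\alpha\omega(A+\omega t)+\frac{\alpha\beta}{\omega}d\Bigr\|\\
	&\le R\Bigl[\frac\beta\omega q(\tau)+\frac\alpha\omega q(\tau+\omega)+\alpha\beta\Bigr]
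	=R\,q(\tau+\alpha).\qedhere
\end{align*}
\end{proof}

\subsection{Existence Analysis}

We call \eqref{eq:P} \textsc{convex} if $f$ is convex on $\overline{\XX}$ and $(x,t)\mapsto\dist_\CC(c(x)-t)$ is convex on $\overline{\XX}\times\R^m$.
The second requirement holds if $c$ is affine, and also if $\CC=\R^m_-$ and the components of $c$ are convex.

\begin{theorem}\label{thm:global}
Let \eqref{eq:P} be convex, with continuous $f$ and $c$, and let Assumption~\ref{ass:P}(a) hold.
For all $\Delta>0$ and $\eta>(2^p-1)\Delta$ there are $x\in\XX$ and $y\in\R^m$ such that $\VV(x,y)\le\eta$ and
\begin{equation}\label{eq:localmin}
	\LL(x,y)\le\LL(w,y)\qquad\text{for all } w\in\XX \text{ with } \|c(w)-c(x)\|\le\Delta .
\end{equation}
In particular, if $f$ and $c$ are affine and all of Assumption~\ref{ass:P} holds, then $\Psi(x,y,\Delta)=0$.
\end{theorem}
\begin{proof}
Set $R:=N\Delta$, take $\mu>0$ and define
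\[
	\psi:=\tfrac1{2\mu}\dist_\CC^2,\qquad \Phi(x,t):=f(x)+\psi(c(x)-t).
\]
The function $\Phi$ is convex on $\overline{\XX}\times\R^m$.
Consider admissible families of $N+1$ particles with $\|t_i\|\le R$, each labelled by a point $x_i=(u_i,z_i)\in\XX$.
They form a nonempty compact set.
Choose a family that minimizes
\[
	E:=\sum_i\omega_i\Phi(x_i,t_i).
\]
Break ties by minimizing first $\sum_i\omega_i\|z_i\|^2$, with the Euclidean norm, and then the number of positive masses.

We claim that no two particles $i\ne j$ of positive mass have $z_i\equiv z_j\pmod 2$.
If $z_i=z_j$, merge them and label the result by the weighted average of $x_i$ and $x_j$, which lies in $\XX$.
This does not increase $E$, leaves the second criterion unchanged and improves the third.
If $z_i\neq z_j$ are congruent, assume $\omega_i\le\omega_j$.
Take mass $\omega_i$ from particle $j$, splitting it with $d=0$ if necessary, and merge this mass with particle $i$.
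Label the result by $(x_i+x_j)/2$, which lies in $\XX$ by congruence.
Neither $E$ nor the number of particles increases, while the second criterion decreases strictly.
Both cases contradict the choice of the family.

Hence at most $N$ masses are positive, and some particle $(\omega,t)$, with label $x$, has $\omega\ge1/N$.
It satisfies $\|t\|\le R(1-\omega)\le(N-1)\Delta$.
Define
\[
	s:=\proj_\CC(c(x)-t),\qquad y:=\nabla\psi(c(x)-t)=\frac{c(x)-t-s}{\mu}\in\NN_\CC(s).
\]
Let $w\in\XX$ be such that $d:=c(w)-c(x)$ has norm at most $\Delta\le R\omega$.
Split $(\omega,t)$ as in Lemma~\ref{lem:split}(ii), and label the first part by $w$ and the second by $x$.
The new family has at most $N+1$ positive masses, so it competes in the minimization.
For both parts the argument of $\psi$ equals $c(x)-t+\alpha d/\omega$.
Minimality of $E$ thus yields, for all $\alpha\in(0,\omega)$,
\[
	0\le\alpha\,[f(w)-f(x)]+\omega\,\bigl[\psi(c(x)-t+\alpha d/\omega)-\psi(c(x)-t)\bigr].
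\]
Dividing by $\alpha$ and letting $\alpha\to0$ gives $f(w)-f(x)+\ip{y}{d}\ge0$, which is \eqref{eq:localmin}.

It remains to bound the violation.
The single particle $(1,0)$ with a feasible label shows that $E\le\max_\XX f$.
Therefore $\omega\,\psi(c(x)-t)\le F:=\max_\XX f-\min_\XX f$, and
\[
	\VV(x,y)\le\|t\|+\|c(x)-t-s\|\le(N-1)\Delta+\sqrt{2\mu NF}.
\]
This is at most $\eta$ if $\mu$ was chosen small enough.
The last assertion follows from Assumption~\ref{ass:P}(c), since an affine Lagrangian equals its linearization.
\end{proof}

\begin{remark}
Up to a constant, $\Phi(\cdot,t)$ is the augmented Lagrangian of \cite[Section~3]{demarchi2024} with multiplier estimate $\widehat y=-t/\mu$.
The point $x$ minimizes it over $\XX$, since otherwise a change of label would decrease $E$, and $y$ is the usual multiplier update.
The certificate is thus the outcome of one augmented Lagrangian step from a suitable estimate with $\mu\|\widehat y\|\le(2^p-1)\Delta$.
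\end{remark}

\subsection{Lower Bound}

The factor $2^p-1$ is forced by a small problem, each of whose branches is a line segment.

\begin{theorem}\label{thm:globallower}
Let $p\ge1$ and $0<\eta<(2^p-1)\Delta$, and localize with the $\ell_1$, $\ell_2$ or $\ell_\infty$ norm.
There is an instance satisfying Assumption~\ref{ass:P}, with affine $f$ and $c$, one equality constraint, $p$ binary variables, and $O(p)$ real variables and inequalities, for which
\[
	\inf\{\Psi(x,y,\Delta)\mid x\in\XX,\ y\in\R,\ \VV(x,y)\le\eta\}>0 .
\]
\end{theorem}
\begin{proof}
Rescaling $u$ and $c$ by a common factor, we may assume that $\eta=N-1$ and $\Delta>1$.
Choose $\lambda$ with $1<\lambda<\min\{\Delta,2\}$ and set $\delta:=(\Delta-\lambda)/(6pN)$.
For $z\in\{0,1\}^p$ let $\sigma_j:=1-2z_j$ and impose
\begin{equation}\label{eq:fold}
	r_0=t\in[-2N,2N],\qquad r_j=\sigma_jr_{j-1}-2^{p-j},\quad j=1,\dots,p .
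\end{equation}
Then $|r_j|\le3N$, and the recursion is equivalent to the linear inequalities
\[
	|r_j+2^{p-j}-r_{j-1}|\le6Nz_j,\qquad|r_j+2^{p-j}+r_{j-1}|\le6N(1-z_j).
\]
The real variables are $u:=(t,\delta r_1,\dots,\delta r_p)$, and the remaining data are
\[
	c(x):=t,\qquad\CC:=\{0\},\qquad f(x):=-\sum_{j=1}^p\bigl(2^{p-j+1}r_j+4^{p-j}\bigr).
\]
By \eqref{eq:fold} we have $r_{j-1}^2=(r_j+2^{p-j})^2$, so the sum telescopes to $f=r_p^2-t^2$ on $\XX$.
Moreover $r_p=\pm(t-k)$, where $k:=\sum_j2^{p-j}\sigma_1\cdots\sigma_j$ runs through all odd integers in $(-N,N)$.
On the branch with index $k$ we thus have
\[
	f=(t-k)^2-t^2=k^2-2kt .
\]

Let $x\in\XX$ satisfy $|t|\le N-1$, and pick an even integer $e$ with $|e|\le N-2$ and $|t-e|\le1$.
One of $e\pm1$ is an odd integer nearest to $t$, whence
\[
	f(x)\ge e^2+1-2et-2|t-e|\ge e^2-1-2et .
\]
Let $w^\pm$ be the point of branch $e\pm1$ with first coordinate $t\pm\lambda$.
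Then $\pl{w^\pm-x}\le\lambda+6pN\delta=\Delta$, and the average of $f(w^+)$ and $f(w^-)$ is $e^2+1-2et-2\lambda$.
Now \eqref{eq:twopoint} gives $\Psi(x,y,\Delta)\ge2(\lambda-1)$ for all $y$.
\end{proof}

\section{Certificates near a Local Minimizer}\label{sec:local}

We now drop convexity and let the radius shrink around a local minimizer, which is the regime of \cite[Theorem~2.8]{demarchi2024}.
The linearized problem is positively homogeneous there, and this lowers the sharp factor from $N-1$ to $1/\varrho$, about $N/\pi$.

\subsection{A Conic Counterpart}

The argument of Section~\ref{sec:global} has a homogeneous version, with the sine in place of the parabola $q$ and Ptolemy's inequality in place of the triangle inequality.

\begin{lemma}\label{lem:conic}
Let $Y_1,\dots,Y_N\subset\R^m$ be nonempty compact convex sets with support functions $h_1,\dots,h_N$.
There are an index $i$, a point $y\in Y_i$ and a vector $t$ with $\|t\|\le1$ such that $\ip{y}{t}=h_i(t)$ and
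\begin{equation}\label{eq:conic}
	h_j(t+e)\ge\ip{y}{t+e}\qquad\text{for all } j \text{ and all } \|e\|\le\varrho .
\end{equation}
\end{lemma}
\begin{proof}
The conclusion is stable under Hausdorff limits, by passing to convergent subsequences of $(i,y,t)$.
We may therefore assume that each $h_j$ is differentiable away from the origin.

In this proof, call a family of pairs $(\omega_j,a_j)\in\R_+\times\R^m$ admissible if $\sum_j\omega_j=\pi$ and
\begin{equation}\label{eq:sine}
	\Bigl\|\sum_{j\in S}a_j\Bigr\|\le\sin\Bigl(\sum_{j\in S}\omega_j\Bigr)\qquad\text{for all } S .
\end{equation}
In particular $\sum_ja_j=0$.
Merging two pairs by addition preserves admissibility.
So does splitting a pair $(\omega,a)$, with $a\ne0$ and $\omega=\alpha+\beta\in(0,\pi)$, into $(\alpha,a')$ and $(\beta,a-a')$, provided that
\begin{equation}\label{eq:lens}
	\|a'\|\le\|a\|\frac{\sin\alpha}{\sin\omega},\qquad\|a-a'\|\le\|a\|\frac{\sin\beta}{\sin\omega}.
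\end{equation}
Indeed, let $(\tau,A)$ be the sum of some of the other pairs.
By \eqref{eq:ptolemy},
\[
	\|A+a'\|\le\frac{\sin\tau\,\sin\beta+\sin(\tau+\omega)\sin\alpha}{\sin\omega}=\sin(\tau+\alpha),
\]
and the inequality for the other part is symmetric.

Minimize $\sum_jh_j(a_j)$ over the compact set of admissible families of $N$ pairs.
The minimum is at most zero.
Suppose first that it equals zero.
Any vectors with $\sum_ja_j=0$ become admissible with equal masses after scaling down, so they satisfy $\sum_jh_j(a_j)\ge0$.
Thus $Y_1\times\dots\times Y_N$ cannot be strictly separated from the diagonal subspace.
The sets $Y_j$ then have a common point $y$, and we take $t=0$.

Suppose now that the minimum is negative.
At least two of the $a_j$ are nonzero, and their masses are positive by \eqref{eq:sine}.
Merging each pair with $a_j=0$ into one of these, we may assume that $a_j=0$ implies $\omega_j=0$.
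The heaviest pair $(\omega,a)$, with index $i$, then has $\pi/N\le\omega<\pi$ and $a\neq0$.
Set $t:=a/\|a\|$ and $y:=\nabla h_i(a)$, so that $y\in Y_i$ and $\ip{y}{t}=h_i(t)$.

Let $v$ be a unit vector with $\ip{v}{t}>\cos\omega$, and put $a':=\|a\|(\sin\alpha/\sin\omega)\,v$.
As $\alpha\to0$,
\[
	\frac{\|a-a'\|}{\|a\|}=1-\alpha\frac{\ip{v}{t}}{\sin\omega}+O(\alpha^2),
	\qquad
	\frac{\sin(\omega-\alpha)}{\sin\omega}=1-\alpha\frac{\cos\omega}{\sin\omega}+O(\alpha^2),
\]
so \eqref{eq:lens} holds for small $\alpha>0$.
Split off $(\alpha,a')$ and merge it into pair $j\ne i$.
Minimality and subadditivity of $h_j$ give
\[
	0\le h_j(a')+h_i(a-a')-h_i(a)=\|a'\|\,\bigl[h_j(v)-\ip{y}{v}\bigr]+o(\|a'\|).
\]
Hence $h_j(v)\ge\ip{y}{v}$.
This also holds for $j=i$, because $y\in Y_i$.
Every $t+e$ with $\|e\|<\varrho$ makes an angle less than $\pi/N\le\omega$ with $t$, so \eqref{eq:conic} follows by homogeneity and continuity.
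\end{proof}

\subsection{Necessary Optimality Conditions}

Let $\bar x=(\bar u,\bar z)$ be a local minimizer and write $\overline{\XX}=\{(u,z)\mid Au+Bz\le b\}$.
The optimal integer assignments at $\bar u$ form the set
\[
	Z:=\{z\in\Z^p\mid(\bar u,z)\in\XX,\ \ip{f_2}{z}=\ip{f_2}{\bar z}\}.
\]
For $z\in Z$, let $I(z)$ index the inequalities active at $(\bar u,z)$, and let $K_z:=\{d\mid A_{I(z)}d\le0\}$.
With $g:=\nabla f_1(\bar u)$ and $J$ the Jacobian of $c$ with respect to $u$ at $\bar u$, the multipliers of branch $z$ form the set
\[
	Y_z:=\{y\in\NN_\CC(c(\bar x))\mid\ip{g+J^\top y}{d}\ge0\ \text{ for all } d\in K_z\}.
\]
Since $\bar u$ is locally optimal for each branch $z\in Z$, the set $Y_z$ is nonempty under any classical constraint qualification for that branch.
This includes the case of affine $c$ and polyhedral $\CC$.

\begin{theorem}\label{thm:local}
Let Assumption~\ref{ass:P} hold, let $\CC$ be polyhedral, and let $\bar x$ be a local minimizer with $Y_z\neq\emptyset$ for all $z\in Z$.
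For each $\theta>1/\sin(\pi/2^p)$ there are a multiplier $y$ and, for all small $\Delta>0$, points $x^\Delta\in\XX$ with a common integer part in $Z$, such that
\[
	\pl{x^\Delta-\bar x}=O(\Delta),\qquad\Psi(x^\Delta,y,\Delta)=o(\Delta),\qquad\VV(x^\Delta,y)\le\theta\Delta .
\]
If $f$ and $c$ are affine, then $\Psi(x^\Delta,y,\Delta)=0$.
\end{theorem}
\begin{proof}
We first reduce to $N$ branches.
Choose one $z\in Z$ for each inclusion-minimal set among the $I(z)$.
If two of the chosen vectors were congruent modulo $2$, their midpoint would belong to $Z$, and its active set would be the intersection of theirs.
This contradicts minimality.
Allowing repetitions, we obtain $z_1,\dots,z_N\in Z$ such that every $K_z$ with $z\in Z$ lies in some $K_{z_j}$.

Let $T$ be the tangent cone of $\CC$ at $c(\bar x)$.
Since $Y_{z_j}\ne\emptyset$, linear programming duality gives, for all $t\in\R^m$,
\begin{equation}\label{eq:lp}
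	v_j(t):=\inf\{\ip{g}{d}\mid d\in K_{z_j},\ Jd+t\in T\}=\sup\{\ip{y}{t}\mid y\in Y_{z_j}\},
\end{equation}
with attainment when the value is finite.
Take $M>M_0:=\max_j\dist_{Y_{z_j}}(0)$ and apply Lemma~\ref{lem:conic} to the sets $Y_{z_j}\cap\{\|y\|\le M\}$, obtaining $i$, $y$ and $t$.
The sum rule for normal cones yields $t=t'+\lambda y$, where $t'$ is normal to $Y_{z_i}$ at $y$, $\lambda\ge0$, and $\lambda=0$ unless $\|y\|=M$.
Then $v_i(t')=\ip{y}{t'}\ge-M_0\|t'\|$, and therefore
\[
	1\ge\|t\|^2\ge\|t'\|^2-2\lambda M_0\|t'\|+\lambda^2M^2\ge(1-M_0^2/M^2)\,\|t'\|^2 .
\]
We choose $M$ so large that this implies $\|t'\|<\theta\varrho$.
The support functions $h_j$ of the truncated sets are $M$-Lipschitz, so \eqref{eq:conic} gives
\begin{equation}\label{eq:transfer}
	v_j(t'+e)\ge h_j(t'+e)\ge h_j(t+e)-\lambda M^2\ge\ip{y}{t'+e}
	\qquad\text{for all } j \text{ and } \|e\|\le\varrho .
\end{equation}

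By \eqref{eq:lp} there is $d\in K_{z_i}$ with $Jd+t'\in T$ and $\ip{g}{d}=\ip{y}{t'}$.
Since $y\in Y_{z_i}$,
\begin{equation}\label{eq:compl}
	0\le\ip{g+J^\top y}{d}=\ip{y}{Jd+t'}\le0 .
\end{equation}
Let $d'\in K_{z_j}$ lie within distance $\varrho$ of $d$ in the localizing norm, and set $e:=J(d-d')$.
Assumption~\ref{ass:P}(c), applied to $(\bar u+\tau d,z_i)$ and $(\bar u+\tau d',z_j)$ as $\tau\searrow0$, shows that $\|e\|\le\varrho$.
Moreover $d'$ is feasible in the definition of $v_j(t'+e)$.
From \eqref{eq:transfer} and \eqref{eq:compl} we get $\ip{g}{d'}\ge\ip{y}{t'+e}=-\ip{y}{Jd'}$, and hence
\begin{equation}\label{eq:conecritical}
	\ip{g+J^\top y}{d'-d}\ge0 .
\end{equation}

Now define $x^\Delta:=(\bar u+\Delta d/\varrho,\,z_i)$ and $s^\Delta:=c(\bar x)+\Delta(Jd+t')/\varrho$.
For small $\Delta$, polyhedrality gives $x^\Delta\in\XX$ and $s^\Delta\in\CC$, and \eqref{eq:compl} gives $y\in\NN_\CC(s^\Delta)$.
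Thus
\[
	\VV(x^\Delta,y)\le\|c(x^\Delta)-s^\Delta\|=\Delta\|t'\|/\varrho+o(\Delta)\le\theta\Delta .
\]
Finally, let $w=(u',z')\in\XX$ satisfy $\pl{w-x^\Delta}\le\Delta$.
There are finitely many branches and they are closed, so $(\bar u,z')\in\XX$ once $\Delta$ is small.
This point is feasible, and local minimality gives $\ip{f_2}{z'-\bar z}\ge0$.
If the inequality is strict, this term is bounded away from zero, while the real variables contribute only $O(\Delta)$ to $\ip{\nabla_x\LL(\bar x,y)}{w-x^\Delta}$.
Otherwise $z'\in Z$, and \eqref{eq:conecritical} applies to $d':=\varrho(u'-\bar u)/\Delta$.
In both cases $\ip{\nabla_x\LL(\bar x,y)}{w-x^\Delta}\ge0$ for small $\Delta$.
Consequently, with $\|\cdot\|_*$ the dual of the localizing norm,
\[
	\Psi(x^\Delta,y,\Delta)\le\Delta\,\|\nabla_u\LL(x^\Delta,y)-\nabla_u\LL(\bar x,y)\|_*=o(\Delta).
\]
The bound vanishes for affine data.
\end{proof}

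\subsection{Lower Bounds}

Neither the constant nor the qualification in Theorem~\ref{thm:local} can be relaxed.
We begin with the constant.

\begin{theorem}\label{thm:locallower}
For every $p\ge1$ there are a localizing norm and an instance satisfying Assumption~\ref{ass:P}, with linear $f$ and $c$, two equality constraints, $p$ binary variables, and $O(p)$ real variables and inequalities, with the following properties.
Every feasible point is a global minimizer, the sets $Y_z$ are $2^p$ distinct singletons, and
\begin{equation}\label{eq:uncertainty}
	\Psi(x,y,\Delta)\ge\varrho\,\bigl(\Delta-\varrho\,\VV(x,y)\bigr)
	\qquad\text{for all } x\in\XX,\ y\in\R^2,\ 0<\Delta\le\varrho/2 .
\end{equation}
Hence, along any sequence with $\Psi\to0$ and $\VV\to0$ the radii tend to zero, and if in addition $\Psi=o(\Delta)$, then $\liminf\VV/\Delta\ge1/\sin(\pi/2^p)$.
\end{theorem}
\begin{proof}
Identify $\R^2$ with the complex plane.
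Let $r_0=t\in[-1,1]^2$ and, for $j=1,\dots,p$,
\[
	r_j=\mathrm e^{-\mathrm i\pi/2^j}\,r_{j-1}\ \text{ if } z_j=0,
	\qquad
	r_j=\mathrm e^{-\mathrm i\pi/2^j}\,\overline{r_{j-1}}\ \text{ if } z_j=1 .
\]
Since $\|r_j\|=\|t\|$ is bounded, these alternatives are expressed by $O(p)$ linear inequalities, as for \eqref{eq:fold}.
Set $u:=(t,\delta r_1,\dots,\delta r_p)$ with $\delta:=\varrho/3$, and localize with the largest Euclidean norm of its $p+1$ blocks.
Take $c(x):=t$, $\CC:=\{0\}$ and $f(x):=-\operatorname{Re}r_p$.

The arguments of the $r_j$ follow the recursion \eqref{eq:fold} in units of $\pi/N$.
On the branch with odd index $k\in(-N,N)$ we therefore have $f=-\ip{\nu_k}{t}$, where $\nu_k:=\mathrm e^{\mathrm ik\pi/N}$.
All feasible points have $u=0$ and $f=0$, and the only multiplier of branch $k$ is $\nu_k$.

To prove \eqref{eq:uncertainty} we may assume $\|t\|\le\Delta/\varrho$, since otherwise its right-hand side is negative.
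Let $\nu$ be a vector $\nu_k$ closest in angle to $t$, this angle being $\varphi\in[0,\pi/N]$, and let $\nu'$ be the next one on the other side of $t$.
If $t=0$, any two adjacent vectors will do.
Then $f(x)\ge-\ip{\nu}{t}$, $\|\nu'-\nu\|=2\varrho$ and
\[
	\ip{\nu-\nu'}{t}=2\varrho\,\|t\|\sin(\pi/N-\varphi)\le2\varrho^2\|t\| .
\]
Put $e:=(\nu'-\nu)/(2\varrho)$.
Let $w^+$ be the point over $t+\Delta e$ on the branch of $\nu'$, and let $w^-$ be the point over $t-\Delta e$ on the branch of $\nu$.
They belong to $\XX$ because $\|t\|+\Delta\le1$, and they are within distance $\Delta$ of $x$ because $\delta(2\|t\|+\Delta)\le\Delta$.
By \eqref{eq:twopoint},
\[
	\Psi(x,y,\Delta)\ge-\ip{\nu}{t}+\tfrac12\ip{\nu+\nu'}{t}+\varrho\Delta\ge\varrho\Delta-\varrho^2\|t\| .
\]
The statements on sequences follow from \eqref{eq:uncertainty} and the monotonicity of $\Psi$ in $\Delta$.
\end{proof}

In this instance each branch is a piece of a plane on which $c$ is a coordinate system, so it is as regular as a nonlinear program can be.
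Constraint qualifications imposed branch by branch thus neither yield KKT-criticality nor improve the factor $1/\varrho$.
Inequality \eqref{eq:uncertainty} remains valid with $\ell_\infty$ localization, whose balls are larger and for which $c$ is $\sqrt2$-Lipschitz.

\begin{example}[No finite factor without multipliers]
Let $u=(a,b,h)$ and $z\in\{0,1\}$, with $|a|,|b|\le1$ and $h=\sigma a$, where $\sigma:=1-2z$.
Localize with the $\ell_\infty$ norm and set
\[
	f:=h+b,\qquad c:=\tfrac14\bigl(|a|^{5/4}+b^2\bigr),\qquad\CC:=\{0\}.
\]
Assumption~\ref{ass:P} holds, and feasibility forces $u=0$.
Suppose that $|a|,|b|,\Delta\le\frac12$ and $\Psi(x,y,\Delta)\le\Delta/3$.
Moving $a$ or $b$ by $\pm\Delta$ within the branch shows that
\[
	|\sigma+y\,\partial_ac|\le\tfrac13,\qquad|1+y\,\partial_bc|\le\tfrac13 .
\]
Hence $|\partial_ac|\le2|\partial_bc|$, that is, $|b|\ge\frac5{16}|a|^{1/4}$.
If $|a|\le\Delta/2$, the point $w$ of the other branch with real part $(\sigma\Delta/2,\,b,\,-\Delta/2)$ is within distance $\Delta$ of $x$, and
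\[
	\ip{\nabla_x\LL(x,y)}{x-w}=\Delta-(\sigma+y\,\partial_ac)(\sigma\Delta/2-a)\ge2\Delta/3,
\]
a contradiction.
So $|a|>\Delta/2$ and $\VV(x,y)\ge b^2/4\ge\sqrt\Delta/60$.
The ratio $\VV/\Delta$ is unbounded as $\Delta\to0$.
\qed
\end{example}

\section{Complexity below the Threshold}\label{sec:complexity}

Below the threshold of Theorem~\ref{thm:global}, some instances have certificates and others do not.
Could a method built on a mixed-integer linear programming (MILP) solver at least find one whenever it exists?
In this section, instances satisfy Assumption~\ref{ass:P} and have rational data, affine $f$ and $c$, binary integer variables, $\CC=\{0\}$ and $\ell_\infty$ localization.
We use the following fact \cite{stockmeyer1976}: given a 3-CNF formula $\phi(\xi,\zeta)$, it is $\Sigma_2^{\mathrm P}$-complete to decide whether $\phi(\xi,\cdot)$ is unsatisfiable for some $\xi$.

\begin{theorem}\label{thm:complexity}
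For such instances the following hold, the hardness assertions already with $m=1$.
\begin{enumerate}[label=(\roman*)]
	\item Deciding whether a KKT-critical point exists is $\Sigma_2^{\mathrm P}$-complete.
	\item Fix $\alpha<1$ and $\Delta=2$.
	It is $\Sigma_2^{\mathrm P}$-hard to distinguish instances in which $\Psi(x,y,\Delta)=\VV(x,y)=0$ for some $(x,y)$ from those in which $\Psi(x,y,\Delta)\ge1$ whenever $\VV(x,y)\le2^{\alpha p}\Delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given $\phi$, take the instance in the proof of Theorem~\ref{thm:globallower} with $p_0$ binary variables $z_j$, $\Delta=2$ and $\lambda=3/2$.
Add binary vectors $\xi$ and $\zeta$, and a real vector constrained to equal $3\xi$.
For each clause of $\phi$ and each $j$, require that the number of true literals in the clause be at least $z_j$.
Thus $z=0$ is always allowed, and the other values of $z$ are allowed exactly when $\phi(\xi,\zeta)$ is true.
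Within radius $2$, the vector $\xi$ cannot change, whereas $\zeta$ is free.

Suppose that $\phi(\xi,\cdot)$ is unsatisfiable for some $\xi$, and take $x\in\XX$ with this $\xi$ and $t=0$.
All points of $\XX$ within radius $2$ have $z=0$, hence $f=k^2-2kt$ with $k=2^{p_0}-1$.
The multiplier $y=2k$ gives $\Psi(x,y,2)=\VV(x,y)=0$.

Suppose instead that every $\phi(\xi,\cdot)$ is satisfiable.
Then the points $w^\pm$ from the proof of Theorem~\ref{thm:globallower} are available for each $\xi$, so $\Psi(x,y,2)\ge1$ whenever $|t|\le2^{p_0}-1$.
Since $p-p_0$ is the number of variables of $\phi$, we can take $p_0$ linear in that number and such that $2^{p_0}-1\ge2^{\alpha p+1}$.
The instance has polynomial size, which proves (ii).
For $p_0=1$, the two branches $k=\pm1$ have $r_1=\pm t-1$ and $f=1\mp2t$, and their real parts coincide at $t=0$.
Applying \eqref{eq:twopoint} with $t=\pm\Delta$ gives $\Psi(x,y,\Delta)\ge2\Delta$ for all feasible $x$, all $y$ and all $\Delta\le1$.
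No KKT-critical point exists then, which proves hardness in (i).

For membership, note that $g=\nabla f_1$ and $J$ are constant.
As there are finitely many closed branches, a feasible $(u,z)$ is KKT-critical with multiplier $y$ if and only if every $z'$ with $(u,z')\in\XX$ satisfies
\begin{itemize}
	\item $\ip{f_2}{z'-z}\ge0$, and
	\item in case of equality, $\ip{g+J^\top y}{d}\ge0$ for all $d$ in the tangent cone of branch $z'$ at $u$.
\end{itemize}
For a given $z'$ this is checked by linear programming.
It remains to show that $u$ and $y$ can be chosen of polynomial size, for which we use the standard size bounds for rational polyhedra \cite[Chapter~10]{schrijver1986}.
The conditions depend on $u$ only through the signs of the entries of $Au+Bz'-b$, for $z'\in\{0,1\}^p$.
The points with $c=0$ and the same signs form the relative interior of a polytope whose defining inequalities each have polynomial size.
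We may replace $u$ by the barycenter of a maximal affinely independent set of its vertices.
The valid multipliers then form a nonempty polyhedron, with one inequality of polynomial size for each generator of each relevant tangent cone.
Such a polyhedron contains a point of polynomial size.
\end{proof}

The value $\Psi(x,y,2)$ of a proposed pair is computed by one MILP.
Hence, unless the polynomial hierarchy collapses to $\mathrm P^{\mathrm{NP}}$, no polynomial-time method with access to a MILP solver can always find a pair with $\Psi(x,y,2)<1$ and $\VV(x,y)\le2^{\alpha p+1}$, even when a pair with both residuals zero is known to exist.
A \emph{global} minimizer of the same instances takes a single call to that solver.

\section{Concluding Remarks}

The asymptotic optimality condition of \cite{demarchi2024} can be made quantitative.
Under Assumption~\ref{ass:P}, the radius of a one-multiplier certificate can be kept proportional to the constraint violation, globally for affine data and locally under the hypotheses of Theorem~\ref{thm:local}.
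The best factors are $2^p-1$ and $1/\sin(\pi/2^p)$, so in the worst case each additional integer variable roughly halves the radius.
Since the lower bounds concern the existence of certificates, they apply to every algorithm.

Some questions remain.
We have not decided whether Theorem~\ref{thm:global} holds at $\eta=(2^p-1)\Delta$.
Its proof works with up to $2^p+1$ points at once, and we do not know whether the certificate it guarantees can be computed with polynomially many MILP calls.
It would also be useful to identify structured classes, for instance from discretized optimal control, in which the factor grows only polynomially with $p$.

\end{document}
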